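# The Price of a Long Horizon: Experiment Bounds for Model-free Optimal Control of Contracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many experiments it takes to solve an optimal control problem with unknown dynamics when no good initial guess is available. We consider time-varying, input-affine, contracting systems with $n$ states, bounded inputs and $k\ge2$ bounded derivatives. The goal is a first-order optimality residual of at most $\varepsilon$ at each of the $T$ stages. Experiments are noiseless and may use arbitrary feedback. Up to constants and powers of $\log(1/\varepsilon)$, every deterministic method needs $\min\{T,\varepsilon^{-n/k}\}$ experiments, even on single-input problems with a unique stationary point. Randomized methods need $\min\{T,\varepsilon^{-n/(2k)}\}$ experiments, and $\varepsilon^{-n/k}$ on exponentially long horizons. Conversely, $\varepsilon^{-n/k}$ experiments suffice for every horizon, if computation is not counted. Uniformly in the horizon, stationarity therefore costs as much as learning a global model. The lower bounds extend to time-invariant, non-affine systems with quadratic tracking costs, so they limit any globalization of DATA-DRIVEN PRONTO.

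## I. Introduction

Many control tasks are repeated from the same initial condition, so that experiments can replace a model. DATA-DRIVEN PRONTO, by Borghesi, Sforni and Notarstefano [1], does this within Hauser's projection operator method [2]. It identifies only the linearization about the current trajectory. It thus avoids a global model, and the number of experiments per iteration is comparable with the system dimension. Its guarantee, however, is local and does not bound the number of iterations.

We ask how much of this economy survives far from the solution. Can some method reach a stationary trajectory with a total number of experiments that is independent of the horizon and substantially smaller than what a global model takes? We show that in the worst case none can. Two lines of work bear on the question.

*Learning-based trajectory optimization.* Pfrommer et al. [3] prove that learned local linear models lead to approximately stationary policies, with a sample complexity polynomial in the problem parameters, the horizon included. Beaudin et al. [4] prove lower bounds that grow with the horizon for a class of methods that sample inputs independently across time. Neither result identifies the best horizon-independent budget over all methods.

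*Complexity of stationary points.* Carmon et al. [5] show that gradient descent is optimal for smooth functions of many variables. Their hard functions couple all variables through a hidden rotation. In optimal control, past and future interact only through $n$ states, and one experiment probes all stages at once. Fixed dimension $d$ is studied in [6]–[9], where the exponent of $1/\varepsilon$ cannot exceed the value $2$ attained by gradient descent. The closest bound to ours is that of Zhou et al. [10]: nearly $\varepsilon^{-(d-1)/2}$ queries per round are necessary if only $O(\log(1/\varepsilon))$ adaptive rounds are allowed. Our bounds do not restrict adaptivity.

*Article Contribution.* For contracting input-affine systems and a stagewise stationarity criterion, we determine the best horizon-independent number of experiments. It is $\varepsilon^{-n/k}$, up to logarithmic factors, with or without randomization. The result has two parts:

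i) a family of problems in which the state stores a password that changes with time, and which has no spurious stationary points;

ii) an algorithm whose steps shrink geometrically on every time window, which removes all dependence on $T$.

We borrow several ideas. Hidden descent paths go back to Aldous [11] and Vavasis [6], and stages that unlock one another appear in [5]. The counting argument uses the recursion of the local lemma [12] and the product argument for decision trees [13]. The algorithm combines explicit exploration [14], eluder-type counting [15] with maximum-volume bases [16], and accumulated penalties [17]. Its use of a coarse model far from the iterate is related to gradient flow trapping [7], [8]. We prove every form of these ideas that we use.

Section II states the problem. Section III presents the hard problems, the algorithm and the main theorem, which is proved in Section IV. Section V treats quadratic tracking costs, and Section VI concludes. The lemmas are proved in the Appendix.

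*Notation.* Bold letters denote sequences, as in $\mathbf u=(u_0,\dots,u_{T-1})$. Terms with indices outside the horizon are zero. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\mathbf u\|_1=\sum_t\|u_t\|$. The parameters $n,m\ge1$, $k\ge2$, $q\in(0,1)$ and $\Lambda\ge1$ are fixed throughout. Positive constants $c,C$ depend only on them and may change from line to line. The accuracy $\varepsilon$ is always smaller than a suitable such constant.

## II. Problem Setup and Preliminaries

### A. Model-free optimal control

Consider the system and cost
$$x_{t+1}=f_t(x_t,u_t),\quad x_0=0,\qquad J(\mathbf u)=\sum_{t=0}^{T-1}\ell_t(x_t,u_t)+\ell_T(x_T),\tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in U=[-1,1]^m$. The costs are known and the maps $f_t$ are unknown.

**Assumption 1 (Smooth contracting dynamics).** Each $f_t$ is $C^k$ and affine in $u$. On $\mathbb R^n\times U$, its partial derivatives of orders $1,\dots,k$ are bounded by $\Lambda$, and $\|\partial_xf_t\|\le q$. Moreover, $\|f_t(0,u)\|\le\Lambda$ on $U$.

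The closed ball $X$ of radius $\Lambda/(1-q)$ about the origin is then invariant.

**Assumption 2 (Smooth cost).** The costs are $C^2$, with first and second partial derivatives bounded by $\Lambda$ on $X\times U$.

**Definition 1 (Stationarity).** An input $\mathbf u\in U^T$ is *$\varepsilon$-stationary* if, for every $t$, the vector $-\nabla_{u_t}J(\mathbf u)$ is within distance $\varepsilon$ of the normal cone of $U$ at $u_t$.

For interior inputs this reads $\max_t\|\nabla_{u_t}J\|\le\varepsilon$.

**Definition 2 (Experiment complexity).** An *experiment* selects an initial state in $X$ and a causal feedback policy with values in $U$, and returns the exact trajectory. A *method* selects each experiment from the record of the previous ones, and finally outputs an input.

We denote by $N_{\rm det}(\varepsilon,T)$ the least number of experiments with which a deterministic method outputs an $\varepsilon$-stationary input for every problem satisfying Assumptions 1 and 2. We define $N_{\rm rand}(\varepsilon,T)$ likewise for randomized methods that succeed with probability at least $1/2$ on every problem.

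An iteration of DATA-DRIVEN PRONTO with $L$ perturbed trajectories, run within the input limits, counts as $L+1$ experiments.

### B. Fading memory

**Lemma 1.** Let Assumptions 1 and 2 hold. Any two trajectories of the same system in $X$ satisfy, for $r\le t$,
$$\|x_t-x_t'\|\le q^{t-r}\|x_r-x_r'\|+C\sum_{i=r}^{t-1}q^{t-i}\|u_i-u_i'\|.\tag{2}$$
Furthermore, $\|\nabla^2_{u_iu_t}J\|\le Cq^{|t-i|}$ on $U^T$.

See Appendix VII-A for the proof.

## III. Experiment Bounds

### A. The hard problems

We use one input. If $m>1$, the other inputs have no effect on the state and are penalized quadratically. Fix an odd integer $Q\ge\max\{20\cdot7^n,(2/q)^n\}$. We work in auxiliary units, in which $u_t\in[-Q,Q]$.

Set $\kappa=32Q^2\varepsilon$ and $s=Q^{-K}$, where $K$ is the largest integer such that $\kappa\le c_0s^k$ and $c_0$ is a small constant. Thus $s$ is of order $\varepsilon^{1/k}$. We use two $C^\infty$ functions:

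- A fixed even cutoff $\chi$ equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$.
- A staircase $\psi$ satisfies $\psi(0)=0$, $\psi(u+1)=\psi(u)+1$, $\psi'>0$ on $(-s/8,s/8)$, and $\psi=1/2$ on $[s/8,1-s/8]$. We obtain it by rescaling a fixed step, so that $|\psi^{(i)}|\le Cs^{-i}$ for $1\le i\le k$.

Let $\Psi$ be the primitive of $\psi$ with $\Psi(0)=0$.

*The hidden string.* The unknown is a string $\mathbf b=(b_0,\dots,b_{T-1})$ of integer digits with $|b_t|\le(Q-1)/2$. The state is $x_t=(y_{t-n},\dots,y_{t-1})$. Define
$$\xi_j=\sum_{i=0}^{K}Q^{-i}b_{j-in},\qquad \phi_t(x_t)=\prod_{j=t-n}^{t-1}\chi\Big(\frac{y_j-\xi_j}{s}\Big).\tag{3}$$
So $\phi_t$ is a narrow bump whose center encodes the last $H=n(K+1)$ digits $b_{t-H},\dots,b_{t-1}$.

*The dynamics.* Let
$$y_t=\frac{y_{t-n}}{Q}+v_t,\qquad u_t=v_t-\kappa g_t,\qquad g_t=\phi_t(x_t)\,(b_tv_t+2Q|b_t|).\tag{4}$$
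Solving for $v_t$ gives an expression that is affine in $u_t$:
$$v_t-u_t=\frac{\kappa\,\phi_t(x_t)\,(b_tu_t+2Q|b_t|)}{1-\kappa b_t\phi_t(x_t)}.\tag{5}$$
Whenever $\phi_t(x_t)=0$ or $b_t=0$, the system follows the known linear law $v_t=u_t$.

*The cost.* With $\sigma=(1-1/Q)/n$, let
$$\ell_t(x,u)=\kappa\Psi(u)+u-\sigma\sum_{i=1}^nx^{(i)},\qquad \ell_T(x)=-\sum_{i=1}^n\big(1-(n-i)\sigma\big)x^{(i)}.\tag{6}$$
These costs are convex and independent of $\mathbf b$. Along a trajectory from $x_0=0$, their state terms add up to $-\sum_tv_t$. Hence
$$J=\sum_t\big(\kappa\Psi(u_t)+u_t-v_t\big)=\kappa\sum_t\big(\Psi(u_t)-g_t\big).\tag{7}$$

When the state matches the password, $g_t$ pulls $u_t$ toward $b_t$. This input in turn writes the next password into the state.

To return to the units of Section II, divide the input by $Q$, multiply $x^{(i)}$ by $Q^{-(n-i)/n}/(2Q)$, and divide the cost by $4Q^2$.

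### B. The algorithm

The algorithm applies to any problem of Section II. Its parameters are
$$R=\Big\lceil3\log_2\frac1\varepsilon\Big\rceil,\quad \gamma=\frac{\varepsilon}{2(R+1)},\quad M=\Big\lceil\frac{6\log(1/\varepsilon)}{\log(1/q)}\Big\rceil,\quad \alpha=\frac{c_1\gamma}{M},\quad\beta=\varepsilon^3.$$
Around a current input $\bar{\mathbf u}$, it tolerates the prediction error
$$e_t(\mathbf u;\bar{\mathbf u})=C_1\alpha\Big(\beta+\sum_{i=t-M}^{t-1}\|u_i-\bar u_i\|\Big).$$
The constant $C_1$ is fixed first and $c_1$ second, in Appendices VII-D and VII-E.

A *model* is a system that satisfies Assumption 1 and reproduces all recorded transitions. A time $t$ is *unresolved* if, for some input $\mathbf u\in U^T$, two models started from $0$ predict states $x_t$ more than $e_t(\mathbf u;\bar{\mathbf u})$ apart. We call such an input a *witness*.

> **Algorithm 1.** Set $\mathbf u^0=0$. For $j=0,\dots,R$, set $\bar{\mathbf u}=\mathbf u^j$ and perform two steps.
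>
> **Learning.** While some time is unresolved, select a maximal set of unresolved times that are pairwise at least $M$ apart. Run one open-loop experiment from $0$ whose input agrees, on the $M$ steps before each selected time, with a witness for that time. When no time is unresolved, let $\hat J_j$ be the cost (1) of any model.
>
> **Optimization.** Choose
> $$\mathbf u^{j+1}\in\arg\min_{\mathbf u\in U^T}\ \hat J_j(\mathbf u)+P_j(\mathbf u),\qquad P_j(\mathbf u)=\gamma\sum_{l=0}^{j}\|\mathbf u-\mathbf u^l\|_1.\tag{8}$$
>
> After the last iteration, output $\mathbf u^{R+1}$.

### C. Main result

**Theorem 1.** For the problems satisfying Assumptions 1 and 2, there exist $c,C,\varepsilon_0>0$ such that the following holds for all $T\ge1$ and $\varepsilon\in(0,\varepsilon_0]$, with $E=\varepsilon^{-n/k}$:
$$N_{\rm det}(\varepsilon,T)\ge\frac{c\,\min\{T,E\}}{\log(1/\varepsilon)},\tag{9}$$
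$$N_{\rm rand}(\varepsilon,T)\ge\frac{c\,\min\big\{T,\ E,\ \sqrt{E\log(2+T/E)}\big\}}{\log(1/\varepsilon)},\tag{10}$$
$$N_{\rm rand}(\varepsilon,T)\le N_{\rm det}(\varepsilon,T)\le C\,E\,\log^{3+2n/k}(1/\varepsilon).\tag{11}$$
The lower bounds already hold on the problems of Section III-A, each of which has exactly one stationary point. Algorithm 1 attains the upper bound.

Up to logarithmic factors, $N_{\rm det}$ is thus $\varepsilon^{-n/k}$ for all $T\ge\varepsilon^{-n/k}$, and so is $\sup_TN_{\rm rand}$. In contrast, for fixed $T$, projected gradient descent with finite differences uses $O(\varepsilon^{-2})$ experiments in every dimension.

**Remark 1 (Local and global goals).** By Lemma 4 below, the first learning step already yields a model that predicts every state of every trajectory from $0$ within $\varepsilon$. Minimizing its cost gives a globally optimal input up to $C\varepsilon$ per stage. Settling for stationarity saves at most logarithmic factors over this procedure, if the budget must be independent of $T$.

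**Remark 2 (Other criteria).** The lower bounds also hold if the Euclidean norm of the whole residual must be at most $\varepsilon$, since that demand is stronger. They are not claimed for a residual averaged over time.

## IV. Analysis

We first show that solving a hard problem reveals its string, and that few experiments cannot do so. We then analyze the two steps of Algorithm 1.

### A. Hardness of the hidden string

**Lemma 2.** If $c_0$ is small enough, the problems of Section III-A satisfy Assumptions 1 and 2. Every $\varepsilon$-stationary input satisfies, in auxiliary units,
$$|u_t-b_t|\le s/8\qquad\text{for all }t.\tag{12}$$
There is exactly one stationary point. It is the global minimizer, it is interior, and $\nabla^2J$ is positive definite there.

See Appendix VII-B for the proof. Next, let
$$V=Q^H=(Q/s)^n,\qquad G=\lceil\log_2V\rceil,\qquad D=7^n.$$
Then $V$ is of order $E$, $G$ is of order $\log(1/\varepsilon)$, and $G\ge H$.

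**Lemma 3.** Let $N\ge1$ satisfy $\delta:=10NGD/V\le1/4$, and consider the horizon $T_0=(N+1)G$. As $\mathbf b$ ranges over all strings, a deterministic strategy with $N$ experiments and arbitrary initial states produces at most
$$\big(1-\tfrac45e^{-4\delta N}\big)\,Q^{T_0}$$
distinct records.

See Appendix VII-C for the proof.

### B. Accuracy and contraction of Algorithm 1

**Lemma 4.** Each learning step ends after at most $C\alpha^{-n/k}\log^2(1/\varepsilon)$ experiments. The resulting model predicts $x_t$ within $e_t(\mathbf u;\bar{\mathbf u})$, for all $t$ and all $\mathbf u\in U^T$. If $\mathbf u,\mathbf u'\in U^T$ differ only at times in $[a,b)$, its cost error $\Delta=\hat J-J$ satisfies
$$|\Delta(\mathbf u')-\Delta(\mathbf u)|\le C\alpha M\sum_{t=a-M}^{b+M}\big(\|u_t-\bar u_t\|+\|u_t'-\bar u_t\|+\beta\big),\tag{13}$$
with $C$ independent of $c_1$.

See Appendix VII-D for the proof.

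**Lemma 5.** Let $W=\lceil C_2/\gamma\rceil$, and let $S_j$ be the largest sum of $\|u_t^{j+1}-u_t^j\|$ over $W$ consecutive times. If $C_2$ is large enough and $c_1$ is small enough, then
$$S_{j+1}\le\tfrac12(S_j+W\beta),\qquad j=0,\dots,R-1.$$

See Appendix VII-E for the proof.

### C. Proof of Theorem 1

The proof has three steps. We first repeat the hard problem along the horizon, then deduce the lower bounds, and finally prove the upper bound.

*I) Independent segments.* Let $N$ be as in Lemma 3, and suppose that $A=\lfloor T/((N+2)G)\rfloor\ge1$. Consider strings made of $A$ arbitrary segments of length $T_0$, separated by $G$ zeros and padded with zeros.

Outside the segments the system is linear and known. Since $G\ge H$, inside each segment it coincides with the system of horizon $T_0$ for that segment's digits. An experiment on the long system is therefore a sequence of experiments, one on each segment.

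For a set $\mathcal S$ of short strings, let $\mu(\mathcal S,N)$ be the largest number of records that $N$ experiments can produce on $\mathcal S$. We claim that an adaptive strategy on $\mathcal S_1\times\dots\times\mathcal S_A$, with $N_r$ experiments on segment $r$, produces at most $\prod_r\mu(\mathcal S_r,N_r)$ records. Indeed, its first experiment splits one set $\mathcal S_r$ into classes $\mathcal S_{r,i}$ according to the outcome, and
$$\sum_i\mu(\mathcal S_{r,i},N_r-1)\le\mu(\mathcal S_r,N_r).$$
The claim follows by induction on $\sum_rN_r$.

A record determines one output. By (12), this output is $\varepsilon$-stationary for at most one string. Hence, by Lemma 3, a deterministic method succeeds on a fraction of the strings no larger than
$$\big(1-\tfrac45e^{-4\delta N}\big)^A.\tag{14}$$
Averaging over the random seed gives the same bound on the mean success probability of a randomized method.

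*II) Lower bounds.* Let $N$ be the integer part of the right-hand side of (9) or (10). By (12), at least one experiment is needed, so we may assume $N\ge1$. For small $c$, we have $\delta\le1/4$ and $(N+2)G\le\min\{T,E\}$. Thus $A\ge\max\{1,\lfloor T/E\rfloor\}$. Since (14) is less than $1$, bound (9) follows.

In the case of (10), a small enough $c$ also gives
$$4\delta N=40N^2GD/V\le0.1+\ln A.$$
Then (14) is at most $\exp(-0.8e^{-0.1})<1/2$, which proves (10).

*III) Upper bound.* There are $R+1$ learning steps, and $\alpha$ is of order $\varepsilon/\log^2(1/\varepsilon)$. Lemma 4 therefore gives the count in (11).

Since $S_0\le2\sqrt m\,W$, Lemma 5 yields
$$S_R\le2^{-R}S_0+W\beta\le C\varepsilon^2\log(1/\varepsilon).$$
Let $\Delta=\hat J_R-J$ and $\rho=\varepsilon/\log(1/\varepsilon)$. Move one scalar coordinate of $\mathbf u^{R+1}$ by $\rho$ in a feasible direction. By (13) and $M\le W$, this changes $\Delta$ by at most $C\gamma(\rho+S_R+M\beta)\le C\gamma\rho$.

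By Lemma 1, the second partial derivatives of $\Delta$ are bounded by $C$. Taylor's formula then gives, for every $t$ and small $\varepsilon$,
$$\|\nabla_{u_t}\Delta(\mathbf u^{R+1})\|\le C(\gamma+\rho)\le\varepsilon/2.$$

Finally, $P_R$ is convex and $(R+1)\gamma$-Lipschitz in each $u_t$. The optimality condition for (8) thus places $-\nabla_{u_t}\hat J_R(\mathbf u^{R+1})$ within $(R+1)\gamma=\varepsilon/2$ of the normal cone. So $\mathbf u^{R+1}$ is $\varepsilon$-stationary. ∎

## V. Quadratic Tracking Example

In [1], the system is time-invariant and the cost has a positive definite Hessian. Neither property removes the obstruction.

**Corollary 1.** Let $m=1$. Bounds (9) and (10) hold, with smaller $c$ and $\varepsilon_0$, on a family of problems with the following properties.

- The system is time-invariant and $C^\infty$, with derivatives of orders $1,\dots,k$ bounded independently of $T$ and $\varepsilon$. It need not satisfy Assumption 1.
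- The cost is a known quadratic tracking cost, with diagonal weights between two positive constants.
- There is exactly one stationary input in $U^T$. It is interior, and $\nabla^2J$ is positive definite there.

Here experiments use inputs in $U$ and start in a fixed neighborhood of the initial state.

*Proof.* In auxiliary units, the box $[-4Q,4Q]^n$ is invariant for (4). The strongly convex quadratic $h(r)=r+r^2/(100Q)$ is a diffeomorphism from $[-10Q,10Q]$ onto $[-9Q,11Q]$. Introduce new coordinates by
$$h(\tilde u)=u+\kappa\Psi(u),\qquad h(\tilde x^{(i)})=-x^{(i)}.$$
These changes do not depend on $\mathbf b$. They and their inverses have uniformly bounded derivatives up to order $k$.

The costs (6) become positive combinations of $h(\tilde u)$ and $h(\tilde x^{(i)})$, which are quadratic tracking costs up to additive constants. Rescale the range of $\tilde u$ affinely to $U$. Stationarity residuals change by a bounded factor, so it suffices to run the construction with $C\varepsilon$ in place of $\varepsilon$.

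Let $\tilde f_t$ be the transformed dynamics. To remove the time dependence, put $z_t=\tilde x_t+td$ with $d=(100Q,0,\dots,0)$. Take a smooth cutoff $\zeta$ equal to $1$ on $[-5Q,5Q]^n$ and supported in $[-6Q,6Q]^n$. Set
$$f(z,\tilde u)=z+d+\sum_{t=0}^{T-1}\zeta(z-td)\,\big[\tilde f_t(z-td,\tilde u)-(z-td)\big].$$
The summands have disjoint supports, so the derivative bounds are uniform.

Experiments started in the image of the invariant box reproduce those of (4), up to the known change of coordinates. The translation only moves the tracking reference. Lemma 2 and Steps I and II above now apply. ∎

These problems meet the smoothness and cost convexity assumptions of [1]. Any globalization of DATA-DRIVEN PRONTO within the input limits obeys (10), and also (9) if it is deterministic. This holds whatever its dithers, tracking controller, stepsizes or reuse of data.

## VI. Conclusions

For contracting input-affine systems with $k$ bounded derivatives, the best horizon-independent budget for stagewise $\varepsilon$-stationarity is $\varepsilon^{-n/k}$ experiments, up to logarithmic factors. Local linearizations make each iteration cheap, but they cannot lower this worst-case total.

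Two questions remain open. For horizons polynomial in $1/\varepsilon$, there is a gap between the randomized lower bound (10) and the upper bound (11). We have also made no attempt to make Algorithm 1 computationally efficient.

## VII. Appendix

### A. Proof of Lemma 1

Iterating $\|x_{t+1}-x_{t+1}'\|\le q\|x_t-x_t'\|+C\|u_t-u_t'\|$ gives (2).

The gradient is $\nabla_{u_t}J=\nabla_u\ell_t+(\partial_uf_t)^\top\lambda_{t+1}$, where
$$\lambda_t=\nabla_x\ell_t+(\partial_xf_t)^\top\lambda_{t+1},\qquad\lambda_T=\nabla\ell_T.$$
Contraction gives $\|\lambda_t\|\le C$. Let $i\le t$. By (2), the derivative of $(x_r,u_r)$ with respect to $u_i$ has norm at most $Cq^{r-i}$ for $r\ge i$. Differentiating the recursion gives
$$\|\partial\lambda_{t+1}/\partial u_i\|\le C\sum_{r>t}q^{r-t-1}q^{r-i}\le Cq^{t-i}.$$
The Hessian bound follows for $i\le t$, and by symmetry for $i>t$. ∎

### B. Proof of Lemma 2

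*I) The assumptions.* For $|u_t|\le Q$, the right-hand side of (5) is at most $C\kappa$ in absolute value. Its derivatives up to order $k$ are at most $C\kappa s^{-k}\le Cc_0$. For small $c_0$,
$$|v_t-u_t|\le s/8,\qquad b_tv_t+2Q|b_t|\ge0.\tag{15}$$

In the units of Section II, the linear law has as state matrix $Q^{-1/n}$ times a cyclic permutation, and its input vector has norm $1/2$. Since $Q^{-1/n}\le q/2$ and the remainder has $C^k$ norm at most $Cc_0$, Assumption 1 holds. Assumption 2 follows from (6), the division by $4Q^2$, and $\kappa\psi'\le Cc_0$.

*II) The optimality conditions.* We return to auxiliary units, where the stationarity tolerance is $4Q\varepsilon=\kappa/(8Q)$. At an $\varepsilon$-stationary input, define
$$p_t=\psi(u_t)-\kappa^{-1}\partial J/\partial u_t,\qquad r_t=p_t-(1+\kappa p_t)\phi_tb_t,$$
and set $r_t=0$ for $t\ge T$.

By (7) and (2), $|\partial J/\partial u_t|\le C\kappa/s$. Hence $|\kappa p_t|\le Cc_0\le1/(4Q^2)$. It follows that, for $t<T$,
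$$\big|r_t-\big(\psi(u_t)+\nu_t-\phi_tb_t\big)\big|\le\frac1{4Q},\tag{16}$$
where $\nu_t$ belongs to the normal cone. Thus $\nu_t>0$ requires $u_t=Q$, and $\nu_t<0$ requires $u_t=-Q$.

Differentiating (7) gives $\sum_t(p_t\,du_t-dg_t)=0$. Substituting (4), we obtain
$$\sum_tr_t\,dv_t=\sum_t(1+\kappa p_t)(b_tv_t+2Q|b_t|)\,d\phi_t.$$
The map $\mathbf u\mapsto\mathbf y$ has an invertible triangular Jacobian, so we may compare the coefficients of $dy_j$. On the left this coefficient is $r_j-r_{j+n}/Q$. On the right, by (15), it is a nonnegative multiple of $\chi'((y_j-\xi_j)/s)$. Therefore
$$y_j-\xi_j\ge-s\quad\Longrightarrow\quad r_{j+n}\ge Qr_j.\tag{17}$$
Likewise, $y_j-\xi_j\le s$ implies $r_{j+n}\le Qr_j$.

*III) A wrong digit propagates forever.* Let $y^*_t=y^*_{t-n}/Q+b_t$, with zero initial values, and let $w_t=y_t-y_t^*$. Summing the tail omitted in (3) gives $|y_t^*-\xi_t|\le s/2$. Moreover,
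$$w_t=w_{t-n}/Q+(u_t-b_t)+(v_t-u_t).\tag{18}$$

Suppose that $j$ is the first time at which (12) fails. Assume $u_j>b_j+s/8$; in the other case all signs below are reversed. By (15) and (18), $|w_t|\le s/2$ for $t<j$, so $\phi_j=1$.

We prove by induction that every $t=j,j+n,j+2n,\dots$ satisfies
$$t<T,\qquad r_t\ge\frac12-\frac1{4Q},\qquad w_t\ge-\frac s2.$$
For $t=j$, we have $\psi(u_j)\ge b_j+1/2$ and $\nu_j\ge0$. The claim follows from (16) and (18).

Suppose it holds at $t$. Then $y_t-\xi_t\ge-s$, so (17) gives
$$r_{t+n}\ge\frac{Q-1}2+\frac14.$$
In particular, $t+n<T$. If we had $u_{t+n}\le b_{t+n}$, then $\psi(u_{t+n})\le b_{t+n}$ and $\nu_{t+n}\le0$. In that case (16) would give
$$r_{t+n}\le(1-\phi_{t+n})b_{t+n}+\frac1{4Q}\le\frac{Q-1}2+\frac1{4Q},$$
which is impossible. Hence $u_{t+n}>b_{t+n}$, and (18) yields $w_{t+n}\ge-s/(2Q)-s/8\ge-s/2$.

The induction contradicts the finiteness of $T$. This proves (12).

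*IV) Uniqueness.* On the box (12), relation (18) gives $|y_t-\xi_t|\le s$ for all $t$. Hence $\phi_t=1$ and $d\phi_t=0$ there, and
$$\frac{\partial J}{\partial u_t}=\kappa\Big(\psi(u_t)-\frac{b_t}{1-\kappa b_t}\Big).$$
The fraction is within less than $1/2$ of $b_t$. The derivative therefore has exactly one zero in the box, which lies in the open interval where $\psi'>0$. A global minimizer exists and is stationary, so it is this point. ∎

### C. Proof of Lemma 3

Draw the digits independently and uniformly, and let $\mathcal F_t$ be the information in $b_0,\dots,b_{t-1}$. A trajectory *hits* at time $t$ if $\phi_t(x_t)\ne0$.

*I) One guess.* The integer $\xi_j/s$ has balanced base-$Q$ digits $b_j,b_{j-n},\dots,b_{j-Kn}$. Hence distinct words $(b_{t-H},\dots,b_{t-1})$ give distinct centers of $\phi_t$ in $(s\mathbb Z)^n$. At most $D=7^n$ centers lie within $3s$ of a given point $z$ in the maximum norm.

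Condition on information that fixes $z$ and all but the last $l\le H$ digits of the word, and that leaves those $l$ digits uniform. The center then lies within $3s$ of $z$ with probability at most $DQ^{-l}$.

*II) One experiment.* Let $\tau+2G\le T_0$, and let an experiment be determined by $\mathcal F_\tau$. We claim that
$$\mathbb P\big(\text{a hit in }[\tau+G,\tau+2G)\mid\mathcal F_\tau\big)\le9GD/V.\tag{19}$$

For $t\ge\tau$, the pair $(x_t,u_t)$ and the occurrence of a hit at $t$ are determined by $\mathcal F_t$. Given $\mathcal F_t$, the first hit after $t$ occurs at $t+l$ with probability at most
$$\pi_1=D/Q,\qquad \pi_l=DQ^{-\min\{l-1,H\}}\quad(l\ge2).$$
For $l=1$, by (15), the state $x_{t+1}$ is within $s/8$ of its linear prediction, which does not depend on $b_t$. Step I applies to this prediction. For $l\ge2$, condition also on $b_t$. In the absence of intermediate hits, $x_{t+l}$ is the state produced by the policy and the linear law from $x_{t+1}$. This state is determined by $\mathcal F_{t+1}$, and Step I applies again.

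A prescribed sequence of gaps $l_1,\dots,l_r$ between successive hits, counted from $\tau$, thus has probability at most $\prod_i\pi_{l_i}$. Since $Q\ge20D$ and $\delta\le1/4$,
$$\sum_{l\le H}2^l\pi_l\le\frac{10D}Q\le\frac12,\qquad \sum_{l<2G}\pi_l\le\frac14+\frac{2GD}V\le\frac12.$$

Consider the sequences whose sum lies in $[G,2G)$. Those with all gaps at most $H$ contribute at most $2^{-G}\sum_{r\ge1}2^{-r}\le1/V$. The others contribute at most
$$\frac{2GD}V\sum_{r\ge1}r\,2^{1-r}=\frac{8GD}V.$$
This proves (19).

*III) All experiments.* Define a simulated run in which experiment $j$ follows the true dynamics at times $t<jG$ and the linear law afterwards. Extend the strategy arbitrarily to records that it would otherwise never see. The choice of simulated experiment $j$ is determined by $\mathcal F_{(j-1)G}$, and its trajectory by $\mathcal F_{jG}$.

For $i=2,\dots,N+1$, let $\mathcal B_i$ be the event that some simulated experiment $j\le i-1$ hits at a time in $[(i-1)G,iG)$. This event is determined by $\mathcal F_{iG-1}$. If no $\mathcal B_i$ occurs, the simulated run equals the real one.

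Condition on $\mathcal F_{(i-2)G}$. The trajectories with $j\le i-2$ are then fixed, while the relevant words are still uniform because $G\ge H$. By Step I, each of these trajectories hits in the interval with probability at most $GD/V$.

Simulated experiment $i-1$ agrees with its execution on the true system up to its first hit in the interval. So (19) applies to it with $\tau=(i-2)G$. Altogether,
$$\mathbb P(\mathcal B_i\mid\mathcal F_{(i-2)G})\le(N+8)GD/V\le\delta.$$

Let $a_i$ be the probability that none of $\mathcal B_2,\dots,\mathcal B_i$ occurs, with $a_0=a_1=1$. Then $a_i\ge a_{i-1}-\delta a_{i-2}$. Since $\delta\le1/4$, induction gives $a_i\ge(1-2\delta)a_{i-1}$. Hence
$$a_{N+1}\ge(1-2\delta)^N\ge e^{-4\delta N}.$$

Neither the events $\mathcal B_i$ nor the simulated record depend on the last digit. The strings that avoid every $\mathcal B_i$ therefore fall into groups of $Q$ with identical real records. The number of records is at most $(1-a_{N+1}+a_{N+1}/Q)\,Q^{T_0}$, and the lemma follows from $Q\ge5$. ∎

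### D. Proof of Lemma 4

Let $\bar x_t$ be the true states under $\bar{\mathbf u}$. Call the point $(x_t,u_t)$ of an experiment *novel* if some model $\hat f$ of the previous experiments satisfies
$$\|\hat f_t(x_t,u_t)-f_t(x_t,u_t)\|>\alpha\big(\|x_t-\bar x_t\|+\beta\big).$$

*I) Few points are novel.* Fix $t$. For $r=\beta,2\beta,4\beta,\dots$, partition the shell
$$\{x\in X:\ r\le\|x-\bar x_t\|+\beta<2r\}$$
into cells of diameter at most $(c\alpha r)^{1/k}$. This takes at most $C(1+\alpha^{-n/k}r^{n(k-1)/k})$ cells. Only $r\le C$ occurs, so there are at most $C\alpha^{-n/k}$ cells in all.

Fix a cell and a point $x^\circ$ in it. Let $\Phi(x,u)\in\mathbb R^p$ list the monomials of degree less than $k$ in $x-x^\circ$ and of degree at most one in $u$. Put $\omega=\alpha r/((2p+1)\sqrt n)$. For small $c$, Taylor's formula shows that each component of $\hat f_t-f_t$ is within $\omega$ of some $\theta^\top\Phi$, for all $x$ in the cell and $u\in U$. The entries of $\theta$ are bounded by a constant $C'$.

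Keep a list consisting of the coordinate vectors of $\mathbb R^p$ multiplied by $\omega/C'$, and of the vectors $\Phi$ at earlier visits to the cell at time $t$. Since models reproduce the data, a novel point provides a $\theta$ such that $|\theta^\top z|\le\omega$ for every listed $z$, while $|\theta^\top\Phi|>2p\omega$ at the new point.

Expand the new vector in a listed basis of largest absolute determinant. Some coefficient exceeds $2$ in absolute value. By Cramer's rule, the largest determinant at least doubles. It starts at $(\omega/C')^p$ and never exceeds $C$, so the cell receives at most $C\log(1/\varepsilon)$ novel points.

During one learning step, each time therefore receives at most $\mathcal N=C\alpha^{-n/k}\log(1/\varepsilon)$ novel points.

*II) Each witness produces a novel point.* Let $t$ be a selected time with witness $\mathbf u$, and let $\tilde x_i$ be the measured states. Suppose that no point at a time in $[t-M,t)$ is novel. Let $\hat x_t$ be the prediction under $\mathbf u$ of any model of the previous experiments. Contraction of that model gives
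$$\|\hat x_t-\tilde x_t\|\le Cq^M+\alpha\sum_{i=t-M}^{t-1}q^{t-1-i}\big(\|\tilde x_i-\bar x_i\|+\beta\big).$$
By (2),
$$\|\tilde x_i-\bar x_i\|\le Cq^{i-t+M}+C\sum_{l=t-M}^{t-1}\|u_l-\bar u_l\|.$$
If $t<M$, the comparison starts at time $0$ with no initial error, and the same bounds hold.

Since $q^M\le\varepsilon^6$, for small $\varepsilon$ we have $q^M\le\alpha\beta$ and $Mq^M\le\beta$. Thus $\|\hat x_t-\tilde x_t\|\le e_t(\mathbf u;\bar{\mathbf u})/2$ for a large enough $C_1$, independent of $c_1$. Applying this to the two models that disagree on the witness gives a contradiction.

*III) Termination and accuracy.* Every unresolved time $t$ is less than $M$ away from a selected time. Each experiment run while $t$ is unresolved therefore produces a novel point at a time in $(t-2M,t+M)$. A resolved time stays resolved, because the set of models shrinks. So the step ends within $3M\mathcal N$ experiments.

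The true system is itself a model, which gives the prediction bound.

To prove (13), split $\Delta(\mathbf u')-\Delta(\mathbf u)$ into stages:

- Stages before $a$ cancel.
- Stages from $b+M$ on contribute at most $Cq^M\le C\alpha\beta$ in total, by (2) applied to the model and to the true system.
- Each remaining stage contributes at most $Ce_t(\mathbf u;\bar{\mathbf u})+Ce_t(\mathbf u';\bar{\mathbf u})$.

Each input index enters at most $M$ of the last bounds, and (13) follows. ∎

### E. Proof of Lemma 5

Write $\mathbf u=\mathbf u^{j+1}$, $\mathbf u'=\mathbf u^{j+2}$ and $\mathbf h=\mathbf u'-\mathbf u$.

*I) Exchanging a piece of the iterates.* For an interval $I=[a,b)$, define
$$\mathbf z=\mathbf u+\mathbf h\mathbf 1_I,\qquad\mathbf z'=\mathbf u'-\mathbf h\mathbf 1_I.$$
Both belong to $U^T$. Since $P_j$ is a sum over stages, $P_j(\mathbf z)+P_j(\mathbf z')=P_j(\mathbf u)+P_j(\mathbf u')$. Moreover, $P_{j+1}=P_j+\gamma\|\cdot-\mathbf u\|_1$.

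Compare $\mathbf u$ with $\mathbf z$ in problem (8) at iteration $j$, and $\mathbf u'$ with $\mathbf z'$ at iteration $j+1$. Adding the two inequalities gives
$$\gamma\sum_{t\in I}\|h_t\|\le\big[\hat J_j(\mathbf z)-\hat J_j(\mathbf u)\big]+\big[\hat J_{j+1}(\mathbf z')-\hat J_{j+1}(\mathbf u')\big].\tag{20}$$

*II) Choosing the cuts.* With $J$ in place of both models, the right-hand side of (20) is a mixed second difference in the directions $\mathbf h\mathbf 1_I$ and $\mathbf h\mathbf 1_{I^c}$. By Lemma 1 and $\|h_t\|\le2\sqrt m$, its absolute value is at most
$$C\sum_{i\in I,\ t\notin I}q^{|t-i|}\|h_i\|\|h_t\|\le C\sum_i\big(q^{|i-a|}+q^{|i-b|}\big)\|h_i\|.\tag{21}$$

Take a window of length $W$ that attains $S_{j+1}$. Average (21) over $a$ among the $W$ integers preceding this window and $b$ among the $W$ integers following it. The average is at most $CS_{j+1}/W$. For large $C_2$, some choice of $a$ and $b$ therefore makes (21) at most $\gamma S_{j+1}/4$.

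*III) Accounting for model errors.* This interval contains the chosen window and has length at most $3W$. Also, $M\le W$ for small $\varepsilon$. Apply (13) to the two brackets of (20), with $\bar{\mathbf u}=\mathbf u^j$ and $\bar{\mathbf u}=\mathbf u^{j+1}$ respectively. Replacing the models by $J$ changes their sum by at most
$$C\alpha M\,(S_j+S_{j+1}+W\beta).$$
For small $c_1$, we have $C\alpha M\le\gamma/4$. Hence
$$\gamma S_{j+1}\le\frac\gamma4S_{j+1}+\frac\gamma4\big(S_j+S_{j+1}+W\beta\big),$$
which rearranges to the claim. ∎

## References

[1] M. Borghesi, L. Sforni, and G. Notarstefano, "DATA-DRIVEN PRONTO: a model-free solution for numerical optimal control," arXiv:2506.15465, 2025.

[2] J. Hauser, "A projection operator approach to the optimization of trajectory functionals," *IFAC World Congress*, 2002.

[3] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," arXiv:2305.09619, 2023.

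[4] A. Beaudin, Y. Sonmez, H. Krasowski, and M. Arcak, "Reducing the sample complexity of sampling-based control via horizon splitting," arXiv:2612.09522, 2026.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[6] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, vol. 3, 1993.

[7] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," arXiv:2001.02968, 2020.

[8] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," arXiv:2310.09157, 2023.

[9] "Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[10] H. Zhou, A. Han, A. Takeda, and M. Sugiyama, "The adaptive complexity of finding a stationary point," arXiv:2505.09045, 2025.

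[11] D. Aldous, "Minimization algorithms and random walk on the $d$-cube," *Annals of Probability*, vol. 11, 1983.

[12] P. Erdős and L. Lovász, "Problems and results on 3-chromatic hypergraphs and some related questions," in *Infinite and Finite Sets*, 1975.

[13] N. Nisan, S. Rudich, and M. Saks, "Products and help bits in decision trees," *SIAM Journal on Computing*, vol. 28, 1999.

[14] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

[15] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

[16] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, vol. 74, 2008.

[17] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions," *Transactions of the American Mathematical Society*, vol. 303, 1987.
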